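# Nearly tight complexity of nonconvex, weakly quasi-self-concordant minimization via a monotone curvilinear path technique

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines, up to logarithmic factors, how the steepness of a valley affects the cost of finding a stationary point of a nonconvex function. We consider functions $F$ such that $F+\frac\rho2\|\cdot\|^2$ is quasi-self-concordant with constant $M$. Smoothed $l_1$ penalty functions of equality constrained problems with bounded derivatives are of this type. Let $\Delta$ bound the initial gap and let $\varepsilon^2\le\rho\Delta$. Given $M$ and $\rho$, a monotone search along the optimal path finds a point with gradient norm at most $\varepsilon$ in $O(1+N)$ iterations, where
$$N=\Delta\big((M\rho)^{1/2}\varepsilon^{-3/2}+M^{2/3}\rho^{1/3}\varepsilon^{-4/3}\big).$$
Each iteration uses one gradient, one Hessian and logarithmically many function values. When $M\varepsilon\ge\rho$, any symmetric matrix within $\rho/2$ of the Hessian may be used instead. Conversely, if $\varepsilon^2/(\rho\Delta)$ is below an absolute constant and the dimension is large, every algorithm that learns $F$ through its values and derivatives needs $\Omega(N/\ln^{2/3}(2+M\varepsilon/\rho))$ evaluations in the worst case. This includes randomized and nonmonotone algorithms of any order.

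*MSC:* 90C30; 65K05; 90C60

*Keywords:* Curvilinear paths; Quasi-self-concordance; Exact penalty function; Nonconvex optimization; Lower complexity bounds

## 1. Introduction

We study the problem of finding a point $x\in\mathbb R^n$ with
$$\|\nabla F(x)\|\le\varepsilon, \tag{1.1}$$
where $\|\cdot\|$ is the Euclidean norm and the nonconvex function $F$ has steep, curved valleys. The model example comes from minimizing $f(x)$ subject to $c(x)=0$, with $c:\mathbb R^n\to\mathbb R^m$. It is the smoothed $l_1$ penalty function
$$\vartheta_\mu(x)=f(x)+\sum_{i=1}^m w_i\,\psi_\mu(c_i(x)),\qquad \psi_\mu(t)=\mu\ln\big(2\cosh(t/\mu)\big), \tag{1.2}$$
with weights $w_i>0$. Its valley floor has width of order $\mu$.

Curvilinear searches along the optimal path of the quadratic model were analysed by Bulteau and Vial [3]. Zhu [14] combined preconditioned versions of such paths with secant matrices, the $l_1$ merit function and the nonmonotone rule of Grippo, Lampariello and Lucidi [8]. His motivation was the experience that monotone methods are slow in steep valleys, and his convergence results are qualitative. This leaves two questions. How much does steepness necessarily cost? How much of that cost can a nonmonotone method save in the worst case?

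We answer both for the class $\mathcal F(M,\rho)$, where $M,\rho>0$. It consists of the $C^3$ functions satisfying
$$|D^3F(x)[u,u,v]|\le M\big(u^{\rm T}\nabla^2F(x)u+\rho\|u\|^2\big)\|v\|\qquad\text{for all }x,u,v. \tag{1.3}$$
Condition (1.3) implies $\nabla^2F\succeq-\rho I$, but it puts no upper bound on the Hessian. With $\rho=0$ it is the quasi-self-concordance of Bach [2]. For (1.2) with bounded derivatives, $M$ is of order $1/\mu$ and $\rho$ is independent of $\mu$ (Corollary 4.3). Thus $M$ measures steepness and $\rho$ measures nonconvexity.

Let $F(x_0)-\inf F\le\Delta$. The standard nonconvex estimates are linear in the steepness. Cubic regularization [11] gives $O(\mu^{-1}\varepsilon^{-3/2})$ iterations for (1.2), because the Hessian has Lipschitz constant $O(\mu^{-2})$. The nonconvex estimate of Semenov, Jaggi and Doikov [13], with the step radius $1/M$ that they obtain from quasi-self-concordance, has order $M\Delta/\varepsilon$.

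For convex functions, Carmon et al. [5] and Doikov [7] obtained the power $M^{2/3}$ by accelerated schemes, and [5] proves this power optimal for ball oracles. Nesting such a scheme in a proximal loop suggests the second term of
$$N=\Delta\Big(\frac{(M\rho)^{1/2}}{\varepsilon^{3/2}}+\frac{M^{2/3}\rho^{1/3}}{\varepsilon^{4/3}}\Big), \tag{1.4}$$
at the price of momentum, inner iterations and further logarithms. It does not show that the term is necessary.

We prove that (1.4) is the complexity of (1.1) on $\mathcal F(M,\rho)$, up to logarithms.

* **Upper bound (Theorem 4.2).** Suppose $\varepsilon^2\le\rho\Delta$ and $M,\rho$ are known. A single-loop monotone method on the optimal path needs $O(1+N)$ iterations. Hessian errors with a known bound $\zeta\le\rho/2$ add $O(\zeta\Delta/\varepsilon^2)$ iterations, which is $O(N)$ in the steep regime $M\varepsilon\ge\rho$.
* **Lower bound (Theorem 6.3).** Suppose $\varepsilon^2/(\rho\Delta)$ is small and the dimension is large. Every randomized algorithm using values and derivatives of $F$ needs $\Omega(N/\ln^{2/3}(2+M\varepsilon/\rho))$ evaluations on some function in the class.

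On this class, therefore, nonmonotone steps, momentum and higher derivatives can save only logarithmic factors in the worst case. The lower bound concerns methods that see only $F$. Methods that evaluate $f$ and $c$ separately and solve nonsmooth subproblems, as in [6], lie outside its scope.

Several ideas come from earlier work. The Taylor estimate (2.4) is the first step in the proof of [7, Lemma 2.7]. Inequality (2.9) is an inexact, nonconvex form of the decrease of the gradient norm under proximal steps [12]. Balancing two potentials to obtain a cube root is familiar from width reduction [1]. The lower bound uses the flat chains, random rotations and radial truncation of [4]. Inserting convex chains between nonconvex links appears in [9].

Section 2 describes the path and its properties, and Section 3 states the algorithm. Section 4 proves the global bound and Section 5 the local rate. Section 6 constructs the worst-case problems. Throughout, $C$ denotes an absolute constant whose value may change from line to line.

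## 2. The curvilinear path

Fix $F\in\mathcal F(M,\rho)$ and a point $x$. Write $g=\nabla F(x)$ and $H=\nabla^2F(x)$. Let $B$ be a symmetric matrix with
$$\|B-H\|\le\zeta\le\rho/2 .$$

### 2.1. Optimal path

Let $\varphi_1$ be the smallest eigenvalue of $B$, with unit eigenvector $u^1$. Put $\bar\lambda=\max\{4\zeta,-\varphi_1\}$, with the convention $1/0=\infty$. The optimal path [3, 10, 14] consists of the pairs $(s,\lambda)$ given by
$$\lambda=1/\tau,\qquad s=-(B+\lambda I)^{-1}g,\qquad 0<\tau<1/\bar\lambda .$$
The hard case occurs when $-\varphi_1>4\zeta$ and $g$ is orthogonal to the eigenspace of $\varphi_1$. Then $s$ has a limit $\bar s$ as $\tau\uparrow1/\bar\lambda$, and the path continues by
$$\lambda=\bar\lambda,\qquad s=\bar s+(\tau-1/\bar\lambda)u^1,\qquad\tau\ge1/\bar\lambda .$$
Every point of the path satisfies
$$(B+\lambda I)s=-g,\qquad B+\lambda I\succeq0,\qquad\lambda>4\zeta. \tag{2.1}$$
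The path is continuous and $\lambda$ is nonincreasing along it. In an orthonormal eigenbasis of $B$ containing $u^1$, each coordinate of $s$ keeps its sign and has nondecreasing modulus.

The search will compare the two quantities
$$D(s)=F(x+s)-F(x)-g^{\rm T}s+\rho\|s\|^2,\qquad \theta(\lambda)=\frac{\lambda(\lambda-4\zeta)}{32M^2(\lambda+\rho)}. \tag{2.2}$$
Computing $D(s)$ takes one function value. The function $\theta$ is positive and increasing for $\lambda>4\zeta$.

### 2.2. Properties of the path

The first lemma bounds the error of the quadratic model by the observable quantity $D(s)$, however long the step is. Put $e(s)=\nabla F(x+s)-g-Hs$.

**Lemma 2.1.** *The function $D$ is convex, and for every $s$,*
$$D(s)\ge\tfrac\rho2\|s\|^2,\qquad\nabla D(s)=(H+2\rho I)s+e(s), \tag{2.3}$$
$$\|e(s)\|\le MD(s), \tag{2.4}$$
$$\big|D(s)-\tfrac12s^{\rm T}(H+2\rho I)s\big|\le\tfrac12M\|s\|D(s). \tag{2.5}$$

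**Proof.** We have $D(0)=0$, $\nabla D(0)=0$ and $\nabla^2D\succeq\rho I$. This gives convexity and the inequality in (2.3). The formula for $\nabla D$ follows by differentiation.

For a unit vector $v$, Taylor's formula and (1.3) give
$$v^{\rm T}e(s)=\int_0^1(1-t)D^3F(x+ts)[s,s,v]\,dt\le M\int_0^1(1-t)\,s^{\rm T}\nabla^2D(ts)s\,dt=MD(s).$$
Finally, the left side of (2.5) equals $|\int_0^1e(ts)^{\rm T}s\,dt|$. Apply (2.4) and the convexity bound $D(ts)\le tD(s)$. □

**Lemma 2.2.** *Let $(s,\lambda)$ be a point of the path with $D=D(s)\le\theta(\lambda)$. Put $\delta=F(x)-F(x+s)$, $g^+=\nabla F(x+s)$ and $\kappa=(\lambda+\rho)/\lambda$. Then*
$$\lambda\|s\|^2\le4\delta, \tag{2.6}$$
$$D\le8\kappa\delta, \tag{2.7}$$
$$\|g^+\|^2\le9\lambda\delta, \tag{2.8}$$
$$\|g\|^2-\|g^+\|^2+17\rho\delta\ge\lambda D. \tag{2.9}$$

**Proof.** Let $p=s^{\rm T}(B+2\lambda I)s$. By (2.1), $p\ge\lambda\|s\|^2$ and
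$$s^{\rm T}(H+2\rho I)s\le p+2\rho\|s\|^2\le2\kappa p .$$
Since $D\le\lambda/(32M^2\kappa)$, we have
$$M\|s\|D\le\sqrt{pD/(32\kappa)}. \tag{2.10}$$
Now (2.5) gives $D\le\kappa p+(\kappa p+D)/16$, so $D\le2\kappa p$. Inserting this in (2.10) gives $M\|s\|D\le p/4$.

By (2.1), $g^{\rm T}s+\frac12s^{\rm T}Bs=-p/2$. Hence (2.5) yields
$$\delta\ge\tfrac12p-\tfrac12\zeta\|s\|^2-\tfrac12M\|s\|D\ge\tfrac14p .$$
This proves (2.6) and (2.7).

Put $r=e(s)+(H-B)s$, so that $g^+=r-\lambda s$. By (2.4) and (2.7),
$$\|e(s)\|^2\le M^2\theta(\lambda)D\le\frac{\lambda D}{32\kappa}\le\frac{\lambda\delta}4. \tag{2.11}$$
By (2.6), $\lambda\|s\|\le2\sqrt{\lambda\delta}$ and $\zeta\|s\|\le\frac12\sqrt{\lambda\delta}$. The triangle inequality now gives (2.8).

From $g=-Bs-\lambda s$ and $g^+=r-\lambda s$ we obtain the identity
$$\|g\|^2-\|g^+\|^2=\|Bs\|^2+2\lambda(g^+-g)^{\rm T}s-\|r\|^2 .$$
Convexity gives $D\le\nabla D(s)^{\rm T}s=(g^+-g)^{\rm T}s+2\rho\|s\|^2$. By (2.11) and $\zeta^2\le\rho\lambda/8$,
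$$\|r\|^2\le2\|e(s)\|^2+2\zeta^2\|s\|^2\le\tfrac1{16}\lambda D+\tfrac14\rho\lambda\|s\|^2 .$$
Therefore $\|g\|^2-\|g^+\|^2\ge\lambda D-\frac{17}4\rho\lambda\|s\|^2$, and (2.9) follows from (2.6). □

## 3. Algorithm

Call a point of the path *short* if $D(s)<\frac12\theta(\lambda)$ and *long* if $D(s)>\theta(\lambda)$. Otherwise it is *acceptable*:
$$\tfrac12\theta(\lambda)\le D(s)\le\theta(\lambda). \tag{3.1}$$
We locate points on the path by the number
$$\omega=q/\theta(\lambda),\qquad q=s^{\rm T}(B+2\rho I)s,$$
which is computed from the model alone.

Both $q$ and $1/\theta(\lambda)$ are continuous and nondecreasing along the path, and $\omega\to0$ at its start. Suppose $g\ne0$ or $\varphi_1<-4\zeta$. At the end of the path, either $\|s\|\to\infty$, or $\theta(\lambda)\to0$ while $q$ stays away from zero. So $\omega$ takes every positive value.

**Initialization step:** Choose $x_0$ and set $k=0$.

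**Main step:**

1. Compute $g_k=\nabla F(x_k)$, a symmetric matrix $B_k$ and a number $\zeta_k$ with $\|B_k-\nabla^2F(x_k)\|\le\zeta_k\le\rho/2$.
2. If $g_k=0$ and $B_k\succeq-4\zeta_kI$, stop.
3. Form the optimal path for $g_k$, $B_k$ and $\zeta_k$.
4. Test a point with $\omega=1$. Double $\omega$ while the tested points are short, or halve it while they are long. Once a short and a long point have been found, bisect in $\omega$, keeping one endpoint of each kind. Let $(s_k,\lambda_k)$ be the first acceptable point encountered.
5. Set $x_{k+1}=x_k+s_k$, increase $k$ by one and go to step 1.

**Remark 1.** By Lemma 2.2, every step decreases both $F$ and $\|\nabla F\|^2+17\rho F$. The lower inequality in (3.1) makes the second decrease substantial. The step may be much longer than $1/M$.

**Remark 2.** For the exact Hessian take $\zeta_k=0$. The algorithm uses $M$ and $\rho$, but not $\Delta$ or $\varepsilon$.

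**Remark 3.** A fixed preconditioner can be absorbed by a change of variables. The analysis does not cover a scaling that changes with $k$, such as the Bunch–Parlett scaling of [14].

## 4. Convergence analysis

We use the following assumptions.

**Assumption A1.** $F\in\mathcal F(M,\rho)$ and $F(x_0)-\inf F\le\Delta$, where $\Delta>0$.

**Assumption A2.** $\|B_k-\nabla^2F(x_k)\|\le\zeta_k\le\zeta\le\rho/2$ for all $k$.

Put $\Lambda=2+M^2\Delta/\rho$.

**Lemma 4.1.** *Under Assumptions* A1 *and* A2*, step* 4 *ends after at most $C\ln\Lambda$ function evaluations.*

**Proof.** By induction and (2.6), $F(x_k)\le F(x_0)$, so no decrease from $x_k$ exceeds $\Delta$. We omit the index $k$. Since $H+2\rho I\succeq\rho I$,
$$\tfrac12(H+2\rho I)\preceq B+2\rho I\preceq\tfrac32(H+2\rho I). \tag{4.1}$$

First consider a point that is not long. If $\lambda\le\rho$, then $M^2D/\rho\le1$. If $\lambda>\rho$, then $D\le16\Delta$ by (2.7). Using (2.3), (2.5) and (4.1), we obtain in both cases
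$$M^2D/\rho\le16\Lambda,\qquad M\|s\|\le6\sqrt\Lambda,\qquad q\le12\sqrt\Lambda\,D. \tag{4.2}$$
Thus every point with $\omega>12\sqrt\Lambda$ is long.

Next, every point with $\omega\le1/(4\Lambda)$ is short. If $M\|s\|\le1$, this follows from (2.5) and (4.1), which give $D\le2q\le\theta/4$. Otherwise there is an earlier point with $M\|s\|=1$ and $\omega\le1/(4\Lambda)$. That point is short, so (2.6) gives $\lambda\le4M^2\Delta$ there. Hence it has $\theta\le\Delta/8$ and $q\ge\rho/(2M^2)$, which implies $\omega>4/\Lambda$, a contradiction.

The doubling or halving therefore takes $O(\ln\Lambda)$ trials.

To bound the bisection, put $\eta=10^{-5}\Lambda^{-3/2}$. Let $(s,\lambda)$ be short and let $(s',\lambda')$ satisfy $0<\omega<\omega'\le(1+\eta)\omega$. Then $q'\le(1+\eta)q$ and $\theta(\lambda)\le(1+\eta)\theta(\lambda')$. For $d=s'-s$, the monotonicity of the coordinates gives
$$d^{\rm T}(B+2\rho I)d\le q'-q\le\eta q .$$
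By (4.1) and (4.2), $M^2\|d\|^2\le384\eta\Lambda^{3/2}$. By (2.3), (2.4) and (4.1), for $0\le t\le1$,
$$\frac{d}{dt}D(s+td)\le3\sqrt\eta\,q+M\|d\|\,D(s+td).$$
Gronwall's inequality and (4.2) yield
$$D(s')\le\big(1+36\sqrt{\eta\Lambda}\big)e^{M\|d\|}D(s)\le1.2\,D(s)<\theta(\lambda').$$
So $(s',\lambda')$ is not long. The endpoints of a bracket therefore always have ratio greater than $1+\eta$, and there are $O(\ln\Lambda)$ bisections. □

We can now prove the upper bound.

**Theorem 4.2.** *Let Assumptions* A1 *and* A2 *hold, let $0<\varepsilon\le\sqrt{\rho\Delta}$, and let $N$ be given by* (1.4)*. Then all but at most*
$$C\big(1+N+\zeta\Delta/\varepsilon^2\big)$$
*iterates satisfy*
$$\|g_k\|\le\varepsilon\qquad\text{and}\qquad\nabla^2F(x_k)\succeq-\big(\sqrt{M\rho\varepsilon}+9\zeta\big)I. \tag{4.3}$$

**Proof.** An iterate at which the algorithm stops satisfies (4.3). For the others put $\delta_k=F(x_k)-F(x_{k+1})$, so that $\sum_k\delta_k\le\Delta$. Write $D_k$ for the accepted value of $D$. If $\lambda_k\ge8\zeta_k$, then (3.1) and (2.7) give
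$$D_k\ge\frac{\lambda_k^2}{128M^2(\lambda_k+\rho)},\qquad \delta_k\ge\frac{\lambda_k^3}{1024M^2(\lambda_k+\rho)^2}. \tag{4.4}$$

Suppose the second condition in (4.3) fails at $x_k$. Then $\sqrt{M\rho\varepsilon}<\rho$, and (2.1) gives $\lambda_k>\sqrt{M\rho\varepsilon}+8\zeta$. The last expression in (4.4) is increasing in $\lambda_k$, so
$$\delta_k\ge\frac{\varepsilon^{3/2}}{4096\sqrt{M\rho}}.$$
There are at most $CN$ such indices.

It remains to count the indices with $\|g_{k+1}\|>\varepsilon$. For these, (2.8) gives
$$\lambda_k\delta_k\ge\|g_{k+1}\|^2/9>\varepsilon^2/9. \tag{4.5}$$

*Case 1: $\lambda_k<8\zeta_k$.* By (4.5), there are at most $72\zeta\Delta/\varepsilon^2$ such indices.

*Case 2: $8\zeta_k\le\lambda_k\le\rho$.* By (4.4) and (4.5),
$$\delta_k^4\ge\frac{(\lambda_k\delta_k)^3}{4096M^2\rho^2}\ge\frac{\varepsilon^6}{CM^2\rho^2}.$$
There are at most $C\Delta\sqrt{M\rho}\,\varepsilon^{-3/2}$ such indices.

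*Case 3: $\lambda_k\ge8\zeta_k$ and $\lambda_k>\rho$.* Define
$$P_k=\|g_k\|^2+17\rho\big(F(x_k)-\inf F\big)+\rho\Delta .$$
We have $P_k\ge\rho\Delta$, and by (2.9) the whole sequence $P_k$ is nonincreasing. In the present case, (2.9), (4.4) and (4.5) give
$$P_k-P_{k+1}\ge\frac{\lambda_k^2}{256M^2}\ge\frac{\|g_{k+1}\|^4}{CM^2\delta_k^2}. \tag{4.6}$$
Since $\|g_{k+1}\|>\varepsilon$ and $\varepsilon^2\le\rho\Delta$, we also have
$$P_{k+1}\le\|g_{k+1}\|^2+18\rho\Delta\le19\,\frac{\rho\Delta}{\varepsilon^2}\,\|g_{k+1}\|^2. \tag{4.7}$$

Let $\mathcal K$ be the set of indices in Case 3 with $P_{k+1}\ge P_k/2$. Put $a_k=1/P_{k+1}-1/P_k\ge0$, so that $\sum_ka_k\le1/(\rho\Delta)$. For $k\in\mathcal K$, (4.6) and (4.7) imply
$$a_k\delta_k^2\ge\frac{(P_k-P_{k+1})\delta_k^2}{2P_{k+1}^2}\ge\frac{\varepsilon^4}{CM^2\rho^2\Delta^2}.$$
By Hölder's inequality,
$$|\mathcal K|\Big(\frac{\varepsilon^4}{CM^2\rho^2\Delta^2}\Big)^{1/3}\le\sum_ka_k^{1/3}\delta_k^{2/3}\le(\rho\Delta)^{-1/3}\Delta^{2/3}.$$
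Thus $|\mathcal K|\le CM^{2/3}\rho^{1/3}\Delta\varepsilon^{-4/3}$.

Finally we count the indices with $P_{k+1}<P_k/2$. Either $\lambda_0\le4\rho$, or (4.4) applies and gives $\lambda_0\le4096M^2\Delta$. So (2.8) yields $P_1\le C\rho\Delta\Lambda$, and there are at most $1+\log_2(C\Lambda)$ such indices. This is at most $C(1+N)$, because $\varepsilon^2\le\rho\Delta$ implies $(M^2\Delta/\rho)^{1/3}\le N$. □

Since $\varepsilon$ can be arbitrarily small, every infinite run has $g_k\to0$.

We now return to the penalty function (1.2). Put $W=\sum_iw_i$ and
$$E(x)=\sum_iw_i\,\psi_\mu''(c_i(x))\,\nabla c_i(x)\nabla c_i(x)^{\rm T}.$$

**Corollary 4.3.** *Let $f$ and the $c_i$ be $C^3$. Suppose that the gradients of the $c_i$, and the second and third derivatives of $f$ and the $c_i$, have operator norm at most $L$ on $\mathbb R^n$, where $L\ge1$. For $0<\mu\le1$,*
$$\vartheta_\mu\in\mathcal F(M,\rho)\qquad\text{with}\qquad M=2L/\mu,\quad\rho=4L(1+W).$$
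*If $\vartheta_\mu(x_0)-\inf\vartheta_\mu\le\Delta$ and $\varepsilon^2\le\rho\Delta$, the algorithm with exact Hessians reaches $\|\nabla\vartheta_\mu\|\le\varepsilon$ in*
$$O\big(1+\Delta(\mu^{-1/2}\varepsilon^{-3/2}+\mu^{-2/3}\varepsilon^{-4/3})\big)$$
*iterations, with a constant depending only on $L$ and $W$. If $\mu\le\varepsilon$, the same holds with $\zeta_k=\rho/2$ and $B_k=E(x_k)+S_k$, for arbitrary symmetric matrices satisfying $\|S_k\|\le L(1+W)$.*

**Proof.** We have $|\psi_\mu'|\le1$, $0\le\psi_\mu''\le1/\mu$ and $|\psi_\mu'''|\le2\psi_\mu''/\mu$. The chain rule gives $\|\nabla^2\vartheta_\mu-E\|\le L(1+W)$. For a unit vector $v$ it also gives
$$\begin{aligned}|D^3\vartheta_\mu[u,u,v]|&\le M\,u^{\rm T}Eu+\big(3L^2W/\mu+L(1+W)\big)\|u\|^2\\&\le M\big(u^{\rm T}Eu+2L(1+W)\|u\|^2\big).\end{aligned}$$
These two bounds imply (1.3), and the first shows $\|E+S_k-\nabla^2\vartheta_\mu\|\le\rho/2$. Apply Theorem 4.2, noting that $\varepsilon^{-2}\le\mu^{-2/3}\varepsilon^{-4/3}$ when $\mu\le\varepsilon$. □

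In the last statement $S_k$ may be zero or a secant matrix kept within the stated bound, so only first derivatives of $f$ and $c$ are needed. At the resulting point, the multipliers $y_i=w_i\tanh(c_i/\mu)$ satisfy $\|\nabla f+\sum_iy_i\nabla c_i\|\le\varepsilon$. Moreover $|c_i|\le\mu$ whenever $|y_i|\le w_i/2$.

## 5. Local convergence rates

The two-sided test (3.1) preserves fast local convergence.

**Assumption A3.** The sequence $\{x_k\}$ is infinite, it has a limit point $x_*$ with $\nabla^2F(x_*)$ positive definite, and $\zeta_k\to0$.

**Theorem 5.1.** *Under Assumptions* A1–A3*, $x_k\to x_*$ $q$-superlinearly. If $\zeta_k=O(\|g_k\|)$, the convergence is $q$-quadratic.*

**Proof.** By Theorem 4.2, $\nabla F(x_*)=0$. For large $k$ and $x_k$ near $x_*$, the matrix $B_k$ is uniformly positive definite. Hence $\|s_k\|=O(\|g_k\|)$ and $D_k=O(\|g_k\|^2)$. Either $\lambda_k<8\zeta_k$ or (4.4) holds, so $\lambda_k=O(\zeta_k+\|g_k\|)$. By (2.1) and (2.4),
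$$\|g_{k+1}\|\le(\lambda_k+\zeta_k)\|s_k\|+MD_k=O\big((\zeta_k+\|g_k\|)\|g_k\|\big).$$
Near $x_*$, the quantities $\|\nabla F(x)\|$ and $\|x-x_*\|$ are within constant factors of each other. So the iterates eventually enter and remain in any small ball around $x_*$, and both rates follow. □

## 6. Worst-case test problems

The hard functions are built from smoothed $l_1$ penalty functions of equality constrained problems. The variables form $J$ blocks of length $2b$. Linear constraints tie the variables of a block together, and a nonlinear constraint passes the displacement on to the next block.

Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For integers $b,J\ge1$ put
$$\ell=6+3\ln b,\qquad a=2b\ell,\qquad\gamma=1/(ab).$$
Then $e^{-\ell}\le\gamma$.

Let $S(t)=1/(1+e^{-t})$. Define an even $C^\infty$ function $\psi$ by $\psi(0)=\psi'(0)=0$ and
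$$\psi''(t)=\chi(|t|/2)\,S'(|t|-\ell+2).$$
It is convex, nonnegative and zero on $[-1,1]$. From $|S''|\le S'$, $S'(t)\le e^t$ and $S(2)-S(-2)>\frac34$ we obtain
$$|\psi'|\le1,\qquad\psi''\le1,\qquad\psi'(\ell)>\tfrac34,\qquad|\psi'''|\le\psi''+C\gamma. \tag{6.1}$$

For $z=(z_{t,i})$, with $1\le t\le J$ and $1\le i\le2b$, define $y_0=2a$ and
$$y_t(z)=2a\,\chi\Big(\frac1{2b}\sum_{i=1}^{2b}\chi(z_{t,i}/a)\Big).$$
The constraint functions are
$$c_{t,1}=y_{t-1}-z_{t,1},\qquad c_{t,i}=z_{t,i-1}-z_{t,i}\quad(i\ge2),$$
and the penalty function is
$$G(z)=-\sum_{t=1}^{J-1}y_t(z)+\sum_{t,i}\psi\big(c_{t,i}(z)\big).$$
Give the pair $(t,i)$ the *rank* $(t-1)b+i$. Let $G_j(z)$ be the value of $G$ after all coordinates of rank greater than $j$ are replaced by zero.

**Lemma 6.1.** *There is an absolute constant $C_0\ge1$ such that the following hold.*

(a) *$G\in\mathcal F(C_0,C_0\gamma)$, $\|\nabla^2G\|\le C_0$, and $\nabla G$ is bounded.*

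(b) *$G(0)-\inf G\le2aJ$, and $z^{\rm T}\nabla G(z)\ge-C_0aJ$ for all $z$.*

(c) *If $y_J(z)=0$, then $\|\nabla G(z)\|>1/(2\sqrt b)$.*

(d) *Let $1\le j\le bJ$, and suppose every coordinate of $z$ of rank at least $j$ has modulus less than $\frac12$. Then $y_J(z)=0$, and $G=G_j$ near $z$.*

**Proof.** (a) The average inside $y_t$ has first, second and third derivatives bounded by $C/(a\sqrt b)$, $C/(a^2b)$ and $C/(a^3b)$. Hence
$$\|\nabla y_t\|\le C,\qquad\|\nabla^2y_t\|\le C\gamma,\qquad\|D^3y_t\|\le C\gamma .$$
Each $y_t$ depends only on block $t$. Therefore $\|\nabla c_{t,i}\|\le C$ and $\sum_{t,i}(\nabla c_{t,i}^{\rm T}u)^2\le C\|u\|^2$. In particular, $\nabla G$ is bounded.

Put $Q(u)=\sum_{t,i}\psi''(c_{t,i})(\nabla c_{t,i}^{\rm T}u)^2$. Summing over the disjoint blocks gives
$$|u^{\rm T}\nabla^2G\,u-Q(u)|\le C\gamma\|u\|^2,\qquad0\le Q(u)\le C\|u\|^2. \tag{6.2}$$
By (6.1), the terms of $D^3G[u,u,v]$ that contain $\psi'''$ have total modulus at most $C(Q(u)+\gamma\|u\|^2)\|v\|$. Every other term contains $\nabla^2y_t$ or $D^3y_t$ for some $t<J$. For each $t$, these terms are bounded by $C\gamma(\|u_t\|^2+\|u_{t+1}\|^2)\|v\|$, where $u_t$ is block $t$ of $u$. Summing and using (6.2) proves (a).

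(b) We have $G(0)=\psi(2a)\le2a$ and $G\ge-2a(J-1)$. Since $t\chi'(t)$ is bounded, $|z^{\rm T}\nabla y_t|\le Ca$. Hence $|z^{\rm T}\nabla c_{t,1}-c_{t,1}|\le Ca$, while $z^{\rm T}\nabla c_{t,i}=c_{t,i}$ for $i\ge2$. The second claim follows from $t\psi'(t)\ge0$ and $|\psi'|\le1$.

(c) Let $t$ be the first index with $y_t<2a$. Then $y_{t-1}=2a$, and $z_{t,i}<a$ for some $i$. Thus
$$c_{t,1}+\dots+c_{t,i}=2a-z_{t,i}>2b\ell,$$
so $c_{t,h}>\ell$ for some $h$.

Let $v$ be the indicator vector of the coordinates $(t,h),\dots,(t,2b)$. Along $v$, the derivative of $c_{t,h}$ is $-1$, the other constraints of block $t$ are constant, and $y_t$ has derivative $\dot y_t\ge0$. If $t<J$, the terms of $G$ involving $y_t$ contribute $(\psi'(c_{t+1,1})-1)\dot y_t\le0$. No other term changes. Hence $\nabla G^{\rm T}v<-\frac34$, and (c) follows from $\|v\|\le\sqrt{2b}$.

(d) If $t\ge1$ and $j\le tb$, fewer than $b$ coordinates of block $t$ have rank below $j$. So $y_t=0$ near $z$. In particular, this holds for $t=J$.

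It follows that every constraint $c_{t,i}$ of rank greater than $j$ has modulus less than $1$ near $z$, both before and after the replacement defining $G_j$. These constraints contribute nothing. The remaining terms involve coordinates of rank greater than $j$ only through $\chi(z_{t,i}/a)$, which vanishes both before and after the replacement. □

Next we rotate $G$ into a space of high dimension and make distant queries harmless. For $R\ge1$, let $\phi(0)=0$ and $\phi'(r)=1-\chi(r-1)$, and put
$$\pi(x)=R\,\phi(\|x\|/R)\frac x{\|x\|},\qquad V(x)=\frac1{\sqrt b}\int_0^{\|x\|}\chi(r/R)\,dr,$$
with $\pi(0)=0$. The map $\pi$ is the identity for $\|x\|\le R$, and it satisfies $\|\pi\|\le2R$ and $\|D\pi\|\le1$. For an $n\times2bJ$ matrix $U$ with orthonormal columns, define
$$\widehat G(x)=G(U^{\rm T}\pi(x))+V(x).$$

**Lemma 6.2.** *There are an absolute constant $C_1\ge1$ and a number $R=R(b,J)$ such that, for all $n$ and $U$:*

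(a) *$\widehat G\in\mathcal F(C_1,C_1\gamma)$, and its second and third derivatives have norm at most $C_1$;*

(b) *$\widehat G(0)-\inf\widehat G\le2aJ$;*

(c) *$\|\nabla\widehat G(x)\|>1/(5\sqrt b)$ whenever $y_J(U^{\rm T}\pi(x))=0$.*

**Proof.** The second and third derivatives of $\pi$ and $V$ have norm at most $C/R$, in every dimension. Put $\tilde u=U^{\rm T}D\pi(x)u$ and define $\tilde v$ likewise, so that $\|\tilde u\|\le\|u\|$ and $\|\tilde v\|\le\|v\|$. The chain rule gives
$$\nabla^2\widehat G[u,u]=\nabla^2G[\tilde u,\tilde u]+O(1/R)\|u\|^2,$$
$$D^3\widehat G[u,u,v]=D^3G[\tilde u,\tilde u,\tilde v]+O(1/R)\|u\|^2\|v\|,$$
with constants depending only on $b$ and $J$. For large $R$, (a) follows from Lemma 6.1(a). Part (b) follows from $V\ge V(0)=0$.

For (c), put $z=U^{\rm T}\pi(x)$ and $r=\|x\|/R$. Suppose first that $\chi(r)\le\frac14$. Then $\pi$ is the identity near $x$ and $\|\nabla V(x)\|\le1/(4\sqrt b)$, so Lemma 6.1(c) gives the claim.

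Otherwise $r>\frac12$, and Lemma 6.1(b) yields
$$\frac{x^{\rm T}\nabla\widehat G(x)}{\|x\|}=\frac{\chi(r)}{\sqrt b}+\frac{\phi'(r)}{R\phi(r)}\,z^{\rm T}\nabla G(z)\ge\frac1{4\sqrt b}-\frac{2C_0aJ}R .$$
The right side exceeds $1/(5\sqrt b)$ for large $R$. □

By an *algorithm* we now mean any measurable rule that chooses query points $x^1,x^2,\dots$ from a random seed and from the values and all derivatives of $F$ at its earlier queries. Trial points and the output count as queries.

**Theorem 6.3.** *There is an absolute constant $c_0>0$ with the following property. Let $M,\rho,\Delta,\varepsilon>0$ satisfy $\varepsilon^2\le c_0\rho\Delta$, and put*
$$K=\Big\lfloor\frac{c_0N}{\ln^{2/3}(2+M\varepsilon/\rho)}\Big\rfloor .$$
*For all sufficiently large $n$ and every algorithm on $\mathbb R^n$, there is a $C^\infty$ function $F\in\mathcal F(M,\rho)$ with $F(0)-\inf F\le\Delta$ such that, with probability at least $\frac12$,*
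$$\|\nabla F(x^j)\|>\varepsilon\qquad\text{for }j=1,\dots,K.$$

**Proof.** We may assume $K\ge1$.

*The unscaled function.* Fix $b$ and $J$, and choose $U$ uniformly at random, independently of the seed. Run the algorithm in a simulation that answers its $j$th query with the value and derivatives of $G_j(U^{\rm T}\pi(\cdot))+V$. In this simulation, $x^j$ depends only on the seed and on the columns of $U$ of rank less than $j$.

Conditionally on these, each column $u$ of rank at least $j$ is uniform on the unit sphere of a subspace of dimension at least $n-2bJ$. Chebyshev's inequality gives
$$\Pr\big(|u^{\rm T}\pi(x^j)|\ge\tfrac12\big)\le\frac{16R^2}{n-2bJ}.$$
There are at most $2(bJ)^2$ such pairs $(j,u)$ with $j\le bJ$. For large $n$, with probability at least $\frac12$, none of these events occurs.

In that case Lemma 6.1(d) shows that the simulated answers are the true answers for $\widehat G$. By induction, the true run has the same first $bJ$ queries. By Lemmas 6.1(d) and 6.2(c), all of them satisfy $\|\nabla\widehat G\|>1/(5\sqrt b)$. By averaging, some fixed $U$ has this property with probability at least $\frac12$ over the seed.

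*Scaling.* For $\xi>0$ put
$$F(x)=5\xi\sqrt b\,\varepsilon\;\widehat G(x/\xi).$$
An algorithm for $F$ is also an algorithm for $\widehat G$. So, for a suitable $U$, its first $bJ$ queries satisfy $\|\nabla F\|>\varepsilon$ with probability at least $\frac12$. Moreover
$$F(0)-\inf F\le20Jb^{3/2}\ell\,\xi\varepsilon. \tag{6.3}$$
It remains to choose $b$, $J$ and $\xi$. Write $X=\rho\Delta/\varepsilon^2$ and $Y=M\varepsilon/\rho$, so that $N=X(Y^{1/2}+Y^{2/3})$.

*Case $Y\ge1$.* Let $\xi=C_1/M$, and let $b$ be the smallest positive integer with $b^{3/2}\ell\ge3Y$. Then $b^{3/2}\ell\le CY$ and $\ell\le C\ln(2+Y)$. By Lemma 6.2(a), $F\in\mathcal F(M,\rho')$ with
$$\rho'=5M\varepsilon\sqrt b\,\gamma=\frac{5M\varepsilon}{2b^{3/2}\ell}\le\rho .$$
Hence $F\in\mathcal F(M,\rho)$.

The right side of (6.3) is at most $C_2J\varepsilon^2/\rho$ for an absolute constant $C_2$. Take $J=\lfloor X/C_2\rfloor$. If $c_0\le1/C_2$, then $J\ge X/(2C_2)$. Thus
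$$bJ\ge\frac{XY^{2/3}}{C\ln^{2/3}(2+Y)}\ge K$$
when $c_0$ is small enough.

*Case $Y<1$.* Let $b=1$ and $\xi=10C_1\sqrt{\varepsilon/(M\rho)}$. Lemma 6.2(a) gives
$$\|\nabla^2F\|\le\tfrac12\sqrt{M\rho\varepsilon}\le\tfrac12\rho,\qquad\|D^3F\|\le\tfrac12M\rho .$$
These bounds imply (1.3). By (6.3), we may take $J=\lfloor XY^{1/2}/(1200C_1)\rfloor$. Since $N\le2XY^{1/2}$, we have $J\ge K$ when $c_0$ is small enough. □

With exact Hessians, the iteration bound of Theorem 4.2 and the lower bound of Theorem 6.3 differ by a factor $O(\ln^{2/3}(2+M\varepsilon/\rho))$. If the function values used in the search are also counted, Lemma 4.1 contributes a further factor $O(\ln\Lambda)$. We have not closed these logarithmic gaps.
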